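# Exact estimation of the diffusivity from one snapshot of a passive scalar in a finite-mode Kraichnan flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unforced advection–diffusion equation on a torus of dimension $d\ge2$ with a non-constant initial condition. The velocity is Gaussian, white in time, homogeneous and incompressible. It has finitely many Fourier modes, whose wave vectors span $\mathbb R^d$, and each mode acts in all transversal directions. This bilinear equation is not diagonalizable. We prove that, at a fixed time and with probability one, the energy above wave number $K$ is $\exp(-(1+o(1))K\ln K/n_*)$, where $n_*$ is the largest wave number of the velocity. The mean energy, in contrast, decays at most exponentially. We then prove a law of the iterated logarithm for the Fourier coefficients in narrow cones. When the covariance of the velocity is known, it gives the exact diffusivity from a single error-free snapshot, without knowledge of the initial condition, the elapsed time, or the realization of the velocity.

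*AMS classification:* Primary 62F12; Secondary 60H15, 76F25.

## 1. Introduction

A statistical model is a family of distributions $\mathbf P^\theta$, one of which has produced the data. If these distributions are mutually absolutely continuous, one observation cannot determine $\theta$, and consistency requires more data or less noise [12]. If they are mutually singular, one observation may be enough. The task is then to find the feature of the data that carries the parameter, and there is no general recipe for doing so.

Many singular models come from stochastic parabolic equations; see [11] and the survey [8]. For the bilinear equation
$$du+(\mathcal A_0+\theta\mathcal A_1)u\,dt=\sum_i\mathcal M_iu\,dW_i,$$
two mechanisms are well known.

- **Diagonalizable equations.** The Fourier coefficients are geometric Brownian motions with a common noise. Cialenco and Lototsky [9] showed that $\theta$ can then be computed from $u(0)$ and $u(T)$, either as a limit along high modes or by eliminating the noise between several modes. Fractional noise is treated in [7].
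- **Spatially rough noise.** The parameter is read from the small-scale fluctuations that the noise creates directly [13, 17].

Neither mechanism is available when the noise consists of finitely many smooth, non-commuting vector fields. This is the case for a scalar stirred by a large-scale random flow, where $\theta$ is the molecular diffusivity. The high modes are then not forced directly. They are reached only through a long cascade, and their size is a question about the far dissipation range.

For that range, Batchelor [2] predicted a Gaussian cut-off under steady strain. Kraichnan [15] found an exponential cut-off of the mean spectrum under white-in-time strain. Rigorous work has established the cumulative spectrum at lower wave numbers [3] and, for the flow (1.1) below, an almost sure bound on the rate of decay in time [6]. We know of no earlier almost sure asymptotics in the far dissipation range.

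In this paper we find such asymptotics and extract $\theta$ from them. Section 2 introduces the equation and gives a priori bounds. Section 3 proves lower bounds, where the difficulty is to exclude cancellation between the many routes of the cascade, and determines the decay of the spectrum. Section 4 constructs the estimator.

Several tools are classical: removal of the noise by a stochastic flow [16, 18], exponential Fourier weights [10], and the small-ball inequality for Gaussian polynomials [5]. Lemma 3.1 is in the spirit of the lower bounds of Agmon and Nirenberg [1]. A related phenomenon is the deterministic tail of the Brownian signature [4].

As an illustration, let $W_1,\dots,W_4$ be independent Wiener processes and consider on $\mathbb T^2$ the Stratonovich equation
$$du+u_{x_1}\circ(\cos x_2\,dW_1+\sin x_2\,dW_2)+u_{x_2}\circ(\cos x_1\,dW_3+\sin x_1\,dW_4)=\theta\Delta u\,dt.\tag{1.1}$$
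Write $\hat u_j$ for the Fourier coefficients, and put
$$N=j_1+j_2,\qquad \mathcal C_q=\{j\in\mathbb Z^2: j_1>0,\ q^{-2}\le |j_2|/(\sqrt2|j|)\le q^{-1}\},\quad q\in\mathbb N.$$
Theorems 3.5 and 4.1 give the following.

**Theorem 1.1.** *Let $\theta,T>0$ and let $u(0)\in L_2(\mathbb T^2)$ be non-constant. With probability one,*

$$\lim_{K\to\infty}\frac1{K\ln K}\ln\sum_{|j|\ge K}|\hat u_j(T)|^2=-1,\tag{E1}$$

$$\theta=\frac{e^3}4\lim_{q\to\infty}\ \liminf_{j\in\mathcal C_q,\ |j|\to\infty}\ \frac{j_2^2}{|j|^2}\,\frac{\ln\ln N}{N}\,|\hat u_j(T)|^{-2/N}.\tag{E2}$$

Unlike the formulas in [9], (E2) contains neither $u(0)$ nor $T$. It is not a closed-form expression, and it uses extremely small coefficients. It therefore settles exact identifiability but is not a numerical method.

## 2. Parabolic Equations with Transport Noise

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, carry the normalized Lebesgue measure, and let $\|\cdot\|$ be the $L_2$ norm. Put $e_j=e^{ij\cdot x}$ and $D=-i\nabla$. The dot product is bilinear.

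Let $\mathcal K=-\mathcal K$ be a finite subset of $\mathbb Z^d\setminus\{0\}$. For $n\in\mathcal K$, let $a_n$ be a non-negative Hermitian matrix with $a_nn=0$ and $a_{-n}=\bar a_n$. Let $W_n=\overline{W_{-n}}$ be Wiener processes in $\mathbb C^d$, independent for different pairs $\pm n$, whose real coordinates are independent with variance $t/2$. They generate the filtration $\mathcal F_t$. Put
$$B_n=a_n^{1/2}W_n,\qquad B(t,x)=\sum_{n\in\mathcal K}e_n(x)B_n(t),\qquad |\xi|_n=(\xi\cdot a_n\xi)^{1/2}\quad(\xi\in\mathbb R^d).$$
The field $B$ is real and divergence-free, and its law is invariant under spatial translations. Consider
$$du+\nabla u\cdot\circ\, dB=\theta\Delta u\,dt,\qquad u(0)=u_0,\qquad\theta>0.\tag{2.1}$$

In Itô form the drift operator is $\theta\Delta+\frac12\sum_n\operatorname{div}a_n\nabla$. The equation is parabolic and has a unique solution in $L_2$ [18]. The solution operator $U$ over a time interval is a contraction and depends only on the increments of $B$ over that interval. We write $U_{jl}$ for its matrix in the basis $e_j$.

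**Definition 2.1.** The flow is *non-degenerate* if $\mathcal K$ spans $\mathbb R^d$, and $|\xi|_n>0$ whenever $n\in\mathcal K$ and $\xi\in\mathbb R^d$ is not a multiple of $n$.

*From now on the flow is non-degenerate, $T>0$ is fixed, and $u_0$ is deterministic and non-constant. By linearity we take $\|u_0\|=1$.* Constants may depend on $\theta$, $T$ and the flow.

The convex hull $P$ of $\mathcal K$ is the unit ball of a norm $\|\cdot\|_P$. Put $n_*=\max_{\mathcal K}|n|$. Fix an edge $[m,m']$ of $P$ and a vector $p$ such that $p\cdot n\le1$ on $P$, with equality exactly on that edge. The vectors $m,m'\in\mathcal K$ are linearly independent. Let $\mathcal K_p=\mathcal K\cap[m,m']$.

**Lemma 2.2.** *Let $j_0\ne0$ satisfy $\hat u_{j_0}(0)\ne0$. For every sufficiently large integer $k$ and every $t>0$, the coefficient of $u(t)$ at $j_0+k(m+m')$ is non-zero with probability one.*

*Proof.* By the Itô formula,
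$$\frac d{dt}\mathbb E|\hat u_j|^2=-\Big(2\theta|j|^2+\sum_n|j|_n^2\Big)\mathbb E|\hat u_j|^2+\sum_n|j|_n^2\,\mathbb E|\hat u_{j-n}|^2.\tag{2.2}$$
By symmetry, assume that $j_0$ is not parallel to $m$. Take $k$ steps $m$ and then $k$ steps $m'$. All the corresponding rates in (2.2) are positive, so the coefficient has a positive second moment.

Let $Z$ be the event that it vanishes. Shift the noise by $\lambda h$, where $h$ is a smooth Cameron–Martin path. This adds a first-order term to (2.1), and the solution is entire in $\lambda$ with values in $L_2(\Omega;L_2)$. The shifted coefficient is therefore given by an almost surely entire power series. By Fubini's theorem, for almost every $\omega\in Z$ this series vanishes on a real set of positive measure, and hence identically. Thus $Z$ is invariant under a dense set of Cameron–Martin shifts, so $\mathbb P(Z)\in\{0,1\}$. ∎

### 2.1. Removing the noise

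Let $H\ge0$ be a subadditive function on $\mathbb Z^d$ with $H(0)=0$. The norm $|F|_H=\sum_je^{H(j)}|\hat F_j|$ is submultiplicative. We abbreviate $H+r|\cdot|$ to $H+r$.

For $\Lambda\ge1$ we also use series $g=\sum_{j,\,\nu\ge0}g_{j\nu}e_j\lambda^\nu$ in an auxiliary variable $\lambda$, with the Hilbert norm
$$\|g\|_*^2=\sum(1+|j|+\nu)^{2d+2}e^{2H(j)+6|j|}\Lambda^{2\nu}|g_{j\nu}|^2.$$
Up to constants depending only on $d$, this norm is submultiplicative and dominates $|g(\lambda)|_{H+3}$ for $|\lambda|\le\Lambda$. Put $M=\Lambda\max_{\mathcal K}e^{H(n)}$. Except in Lemma 2.6, $\Lambda=1$.

Consider an interval $[t_0,t_1]$ of length $s\le1$. Let $b=\sum_{\mathcal K}b_n(t)e_n$ be a real, divergence-free, adapted field with bounded paths. Define
$$w_n(t)=B_n(t)-B_n(t_0)-\int_{t_0}^tb_n,\qquad dg=\lambda\sum_ne^{in\cdot(x+g)}dw_n,\quad g(t_0)=0.\tag{2.3}$$
This equation has a unique local solution in the Hilbert space above. At $\lambda=1$, $\psi=\mathrm{id}+g$ is the volume-preserving flow of $\circ\,dB-b\,dt$; the Stratonovich correction vanishes by homogeneity and incompressibility. Suprema below are over $[t_0,t_1]$, and $|w|,|b|$ are the Euclidean norms of $(w_n),(b_n)$.

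**Lemma 2.3.** *There is $c>0$, independent of $H$ and $\Lambda$, with the following property. Let $0<\delta\le\frac12$, $A\ge1$, $0<\eta\le c\delta/A$ and $M^2s\le c\delta$. Outside an event of probability $4\exp(-c\delta^2/(\eta^2M^2s))$, the bounds*
$$M\sup|w|\le\eta,\qquad M\int|b|\,dt\le A$$
*imply $\sup\|g\|_*\le\delta$. In particular, for $b=0$,*
$$\mathbb P(\sup\|g\|_*>\delta)\le C\exp(-c\delta^2/(M^2s)).\tag{2.4}$$

*Proof.* Stop when $\|g\|_*$ reaches $1$ or one of the two bounds fails. Until then, $\Phi_n=\lambda e^{in\cdot(x+g)}$ has norm at most $CM$, and
$$g=\sum_n\Big(\Phi_nw_n-\int w_n\,d\Phi_n-[\Phi_n,w_n]\Big).$$
By the Itô formula, the right side is the sum of a term of norm at most $C(\eta+\eta A+M^2s)$ and a martingale with quadratic variation at most $C\eta^2M^2s$. A continuous Hilbert-valued martingale with quadratic variation at most $V$ exceeds $r$ in norm with probability at most $4e^{-r^2/(4V)}$ [14]. Take $r=\delta/2$.

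For (2.4), take $\eta=c\delta$ and add the Gaussian bound on $\sup|w|$. If $M^2s>c\delta$, then (2.4) is trivial. ∎

**Lemma 2.4.** *There is $\delta_0>0$ such that, if $\sup\|g\|_*\le\delta\le\delta_0$, then $U$ is also the solution operator over $[t_0,t_1]$ of an equation*
$$\partial_tv=\theta\operatorname{div}(G\nabla v)-(b+\tilde b)\cdot\nabla v\tag{2.5}$$
*with $|G-I|_H\le C\delta$ and $|\tilde b|_H\le C\delta(s^{-1}+M|b|)$. The constants do not depend on $H$.*

*Proof.* Set $\lambda=1$. By the Itô–Wentzell formula [16],
$$\partial_t(u\circ\psi)=(\theta\Delta u-b\cdot\nabla u)\circ\psi.$$
Expanding $e^{ij\cdot h}$ gives $|F\circ(\mathrm{id}+h)|_{H+1}\le|F|_{H+2}$ whenever $|h|_{H+1}\le1$. Since $|\nabla g|_{H+2}\le C\delta$, the contraction principle yields a real solution of $h=-g(t_1)\circ(\mathrm{id}+h)$ with $|h|_{H+1}\le C\delta$.

Put $\chi_t=\mathrm{id}+(t-t_0)h/s$ and $\Xi_t=\psi_t\circ\chi_t$. Then $\Xi_{t_0}=\Xi_{t_1}=\mathrm{id}$ and $|\Xi_t-\mathrm{id}|_{H+1}\le C\delta$. With primes denoting Jacobi matrices, $v=u\circ\Xi$ solves (2.5) with
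$$G=(\Xi')^{-1}(\Xi')^{-\top},\qquad b+\tilde b=(\Xi')^{-1}b\circ\Xi-\theta G\nabla\ln\det\Xi'-s^{-1}(\chi')^{-1}h.$$
The bounds follow from submultiplicativity. ∎

We shall conjugate (2.5) by Fourier multipliers $e^{\Psi(t,D)}$ with $\Psi(t,j)-\Psi(t,l)\le H(j-l)$. This turns multiplication by $F$ into an operator of norm at most $|F|_H$. The conjugated equation is thus still coercive, and the energy identities below are justified by Galerkin approximation.

For example, let $b=0$, and let $y_0,y_1\in\mathbb R^d$ satisfy $y_0\cdot j\le H(j)$ and $y_1\cdot j\le H(j)$ for all $j$. Interpolate linearly between them and put $\zeta=e^{y(t)\cdot D}v$. On the event $\sup\|g\|_*\le\delta_0$,
$$\tfrac12\tfrac d{dt}\|\zeta\|^2\le-\tfrac\theta2\|\nabla\zeta\|^2+s^{-1}(C+|y_1-y_0|)\|\nabla\zeta\|\|\zeta\|.$$
Hence
$$\|e^{y_1\cdot D}Uv\|\le e^{C(1+|y_1-y_0|^2)/s}\,\|e^{y_0\cdot D}v\|.\tag{2.6}$$

### 2.2. A priori bounds

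**Proposition 2.5.** *Put $M(y)=\max_{\mathcal K}e^{y\cdot n}$. For all $y\in\mathbb R^d$, $t\in[T/2,T]$ and $L\ge C$,*
$$\mathbb P\big(\ln\|e^{y\cdot D}u(t)\|>CL\,M(y)^2\big)\le Ce^{-L}.$$

*Proof.* Let $I=\max(1,\lceil\ln M(y)\rceil)$ and $y_i=(1-i/I)y$. Since $\mathcal K$ spans $\mathbb R^d$, we have $|y_i-y_{i+1}|\le C$. Going backwards from $t$, lay off adjacent intervals of lengths
$$s_i=\frac c{L(1+i)M(y_i)^2},\qquad 0\le i<I.$$
Their total length is at most $T/2$.

On the $i$-th interval use $H(j)=(y_i\cdot j)_+$. By (2.4), inequality (2.6) takes us from $y_{i+1}$ to $y_i$ outside an event of probability $Ce^{-L(1+i)}$. Finally, $y_I=0$ and $\sum s_i^{-1}\le CL\,M(y)^2$. ∎

By a *polynomial of degree $\nu$ in the noise* we mean an element of the sum of the Wiener chaoses of orders at most $\nu$.

**Lemma 2.6.** *Let $s=R/k$, with $R\ge1$ bounded and $k$ large, and let $v$ be deterministic with $\|v\|\le1$. There are polynomials $\Pi_j^\nu$ of degree $\nu$ in the noise such that, outside an event of probability $Ce^{-c\sqrt k}$, for all $j,l,\nu$,*
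$$|U_{jl}|\le e^{Ck}k^{-c|j-l|},\qquad|(\widehat{Uv})_j-\Pi^\nu_j|\le Ce^{|j|}k^{-\nu/8}.\tag{2.7}$$

*Proof.* For the first bound, use (2.4) and (2.6) with $H(j)=|j|\ln k/(8n_*)$ and with $y_0=y_1$ directed along $j-l$.

For the second, take $H=0$, $b=0$ and $\Lambda=k^{1/8}$, and work on the event $\sup\|g\|_*\le\delta_0$. For complex $|\lambda|\le\Lambda$, solve
$$\partial_tv^\lambda=\theta\operatorname{div}\big((I+g')^{-1}(I+g')^{-\top}\nabla v^\lambda\big),\qquad v^\lambda(t_0)=v.$$
By coercivity, $\|v^\lambda\|\le1$. The function
$$F_j(\lambda)=\int v^\lambda(t_1,x)\,e^{-ij\cdot(x+g(t_1,x,\lambda))}dx$$
is therefore holomorphic and bounded by $e^{|j|}$. Since $\psi$ preserves volume, $F_j(1)=(\widehat{Uv})_j$.

The Taylor coefficients of $g$ and $v^\lambda$ satisfy triangular recursions, given by (2.3) and Duhamel's formula. These recursions define the coefficients on the whole probability space. By induction, the coefficients of order $\nu$ are polynomials of degree $\nu$ in the noise. Truncate the series of $F_j$ at order $\nu$, set $\lambda=1$, and apply Cauchy's estimate. ∎

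### 2.3. The rescaled equation

Fix $R\ge1$ and $A$. For large real $k$ and $1\le\rho\le\ln k$, take $s=R/k$ and
$$Y=\tfrac12\ln(k/\rho^2),\qquad H(j)=Y(p\cdot j)_++A|j|,\qquad b_n=\rho\sqrt k\,a_n^{1/2}f_n.\tag{2.8}$$
Here $f_{-n}=\bar f_n$, and $|f|^2$ denotes the sum of $|f_n|^2$ over one member of each pair $\pm n$. Measure time from $t_0$ in units of $1/k$, so that $t\in[0,R]$. With $C$ depending on $A$ and $R$, the quantities in Lemma 2.3 satisfy
$$M^2s\le C\rho^{-2},\qquad M\int|b|\le C\int_0^R|f|\,dt.$$

Write $\xi=D/k$. If $v$ solves (2.5), then $z=e^{Yp\cdot D}v$ solves
$$k^{-1}\dot z=-\theta|\xi|^2z-i\sum_{n\in\mathcal K_p}(\xi\cdot a_n^{1/2}f_n)e_nz+\xi\cdot E_2\xi z+(1+|f|)E_1\cdot\xi z,\tag{2.9}$$
where $E_1,E_2$ are functions of $(t,x)$. The modes outside $\mathcal K_p$ carry the factor $e^{-Y(1-p\cdot n)}\to0$ and have been included in $E_1$.

By Lemma 2.4, for every $\delta>0$ there is $\delta'>0$ such that, for large $k$,
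$$\sup\|g\|_*\le\delta'\quad\Longrightarrow\quad|E_1(t)|_{A|\cdot|}+|E_2(t)|_{A|\cdot|}\le\delta\quad\text{for all }t.\tag{2.10}$$

Let $\zeta=e^{k\Psi(t,\xi)}z$, where $\Psi$ is $A$-Lipschitz in $\xi$, and write $\langle O\rangle=(O\zeta,\zeta)/\|\zeta\|^2$. The last two terms of (2.9), which we call the *error terms*, change $k^{-1}\frac d{dt}\ln\|\zeta\|$ by at most
$$C\delta\,\langle1+|f|^2+|\xi|^2\rangle,\tag{2.11}$$
with $C$ depending only on $d$.

## 3. Decay of the Fourier Coefficients

### 3.1. Transfer of energy by one mode

Put $\alpha(\xi)=m\cdot\xi/|m|^2$ and $\xi_\perp=\xi-\alpha(\xi)m$. A *plan* consists of a point $\xi^0=l/k$, $l\in\mathbb Z^d$, and real $C^1$ functions $\alpha_0,y$ on $[0,R]$ with
$$\alpha_0(0)=\alpha(\xi^0),\qquad\alpha_0'>0,\qquad y'=2\theta|m|^2\alpha_0.$$
It is *bounded by $A_0$* if $R$, $|\xi^0|$, $1/|\xi^0|_m$, $\alpha_0'$, $1/\alpha_0'$ and $|y|$ are all at most $A_0$. Define
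$$\xi^t=\xi^0+(\alpha_0(t)-\alpha_0(0))m,\qquad f_m=i\alpha_0'e^{-y}\frac{a_m^{1/2}\xi^0}{|\xi^0|_m^2},\qquad f_n=0\ \ (n\ne\pm m),$$
$$\mathcal E=\int_0^R|f_m|^2dt,\qquad\varphi(t)=\int_0^t\big((y-1)\alpha_0'+\theta|\xi^\tau|^2\big)d\tau.\tag{3.1}$$
Constants in this subsection depend on $A_0$. Everything applies equally with $m$ and $m'$ interchanged.

The error terms in (2.9) can change the solution by a factor $e^{C\delta k}$, so ordinary perturbation theory gives no lower bound. The next lemma provides one.

**Lemma 3.1.** *There are $A$, $C$ and $\delta_1>0$ with the following property. Let $\delta\le\delta_1$, let $k$ be large in terms of $\delta$, and let $f$ come from a plan bounded by $A_0$. Suppose that $z$ solves (2.9), that $z(0)=e_l$, and that $E_1,E_2$ obey the bound in (2.10). Then some $j$ satisfies*
$$|j/k-\xi^R|\le C\sqrt\delta,\qquad|\hat z_j(R)|\ge\exp\big(-k\varphi(R)-C\sqrt\delta\,k\big).$$

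*Proof.* Introduce two Fourier multipliers and one multiplication operator:
$$X=\alpha(\xi)-\alpha_0(t),\qquad r=|\xi_\perp-\xi^0_\perp|,\qquad V=1-\cos(m\cdot x).$$
Functions of $\xi_\perp$ commute with functions of $m\cdot x$.

Put $\Psi=yX+D_0(R-t)r+\varphi$ and $\zeta=e^{k\Psi}z$. Then $\zeta(0)=e_l$. By (3.1), apart from the error terms,
$$k^{-1}\dot\zeta=\big[-\theta|m|^2X^2-\theta r^2-D_0r+\alpha_0'(e_m-1)+q_1+q_2e_m\big]\zeta.\tag{3.2}$$
Here $q_1,q_2$ are functions of $(t,\xi_\perp)$ with $|q_i|\le C_0r$, and $C_0$ does not depend on $D_0$. Take $D_0=4C_0$, and let $A$ exceed the Lipschitz constant of $\Psi$ by $2$.

*Step 1: upper bounds.* We claim that there is $\mu_0\in(0,1]$ such that, for $|\sigma|\le1$, $0\le\tau\le1$ and $0\le\mu\le\mu_0$,
$$\|e^{k\sigma X}e^{k\tau r}e^{-k\mu V}\zeta(t)\|\le e^{Ck(\sigma^2+\delta)}.\tag{3.3}$$
Conjugation by $e^{k\sigma X}$ replaces $m\cdot x$ by $m\cdot x-i\sigma$. At $t=0$ the left side of (3.3) is therefore at most $e^{k\mu(\cosh\sigma-1)}$.

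Under the full conjugation, $X$ becomes $X_1-iX_2$, with the symmetric operators
$$X_1=X-\mu\sinh\sigma\cos(m\cdot x),\qquad X_2=\mu\cosh\sigma\sin(m\cdot x).$$
In the sense of quadratic forms,
$$-\operatorname{Re}(X_1-iX_2)^2=-X_1^2+X_2^2\le-\tfrac12X^2+C\sigma^2+C\mu^2V.$$
The term $\alpha_0'(e_m-1)$, together with the time derivative of $\sigma X$, contributes
$$\alpha_0'(e^\sigma\cos(m\cdot x)-1-\sigma)\le C\sigma^2-cV.$$
For small $\mu_0$ this absorbs $C\mu^2V$. The terms containing $q_1,q_2$ are absorbed by $-D_0r$.

In the error terms, $\xi$ acquires a bounded summand. The operators $E_i$, conjugated by $e^{k(\Psi+\sigma X+\tau r)}$, have norm at most $\delta$ and still commute with $e_m$. The weight involving $V$ therefore leaves them unchanged. So the error terms contribute at most $C\delta(1+X^2+r^2)$, and (3.3) follows from the energy identity.

*Step 2: lower bound.* Put $\eta=e^{-k\mu_0V}\zeta$, and now let $\langle\cdot\rangle$ refer to $\eta$. Define
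$$\ell(t)=C_1\delta-k^{-1}\ln\|\eta(t)\|,$$
where $C_1$ exceeds the constant in (3.3) by one. Then $\ell\ge\delta\ge1/k$. Since $\|\eta(0)\|\ge ck^{-1/4}$, we also have $\ell(0)\le C\delta$.

As long as $\ell\le1$, (3.3) gives
$$\langle e^{2k\mu_0V}\rangle\le e^{2k\ell},\qquad\langle e^{2kr}\rangle\le e^{2k\ell},\qquad\langle e^{\pm2k\sqrt\ell X}\rangle\le e^{Ck\ell}.$$
Applying Chebyshev's inequality to the three spectral measures yields
$$\langle V+r+r^2+X^2\rangle\le C\ell.$$

Now estimate the energy identity for $\eta$ from below. Here $\sigma=0$, so $X_1=X$, and the term $X_2^2$ has the favourable sign. Thus
$$\ell'\le C\langle V+r+r^2+X^2\rangle+C\delta\le C\ell.$$
For small $\delta$, Gronwall's inequality gives $\ell\le C\delta$ on all of $[0,R]$. Hence $\|\zeta(R)\|\ge\|\eta(R)\|\ge e^{-C\delta k}$.

*Step 3: localization.* Apply (3.3) with $\mu=0$, first with $(\sigma,\tau)=(\pm\sqrt\delta,0)$ and then with $(\sigma,\tau)=(0,1)$. It follows that at least half of $\|\zeta(R)\|^2$ comes from frequencies with $|X|+r\le C\sqrt\delta$. There are at most $Ck^d$ of these, and $\Psi(R,\cdot)\le\varphi(R)+C\sqrt\delta$ on them. ∎

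Next we pass from the initial condition $e_l$ to an arbitrary one.

**Proposition 3.2.** *Fix $A_0$ and $\gamma\in(0,1)$. There are $c,\rho_0,k_0>0$ with the following property. Let $k\ge k_0$ and $\rho_0\le\rho\le\ln k$. Take a plan bounded by $A_0$, an interval of length $R/k$, and a deterministic $v$ with $\|v\|\le1$ and $\hat v_l\ne0$. Put*
$$\kappa=k+\ln(1/|\hat v_l|)/\ln k.$$
*Let $S$ be the event that some $j$ with $|j/k-\xi^R|\le\gamma$ satisfies*
$$e^{Yp\cdot j}|(\widehat{Uv})_j|\ge e^{-k\varphi(R)-\gamma\kappa}\,e^{Yp\cdot l}|\hat v_l|.\tag{3.4}$$
*Then there is an event $\mathcal G$ with*
$$\mathbb P(\mathcal G)\ge e^{-\rho^2(\mathcal E+\gamma)},\qquad\mathbb P(S\mid\mathcal G)\ge c.$$
*It is determined by an independent auxiliary variable and by the increments of $B$ on the interval with its final part of length $c/(k\rho^2)$ removed.*

*Proof.* Let $\Omega_0$ be the event that $\sup\|g\|_*\le\delta'$ and that the first bound in (2.7) holds. For small $\delta'$, Lemma 3.1 shows that on $\Omega_0$ some $j$ with $|j/k-\xi^R|\le\gamma$ satisfies
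$$e^{Yp\cdot(j-l)}|U_{jl}|\ge e^{-k\varphi(R)-\gamma k/3}.\tag{3.5}$$

Let $\mathbb Q$ be the measure under which $W_m$ has drift $\rho\sqrt kf_m$. Under $\mathbb Q$, the variable $\ln(d\mathbb P/d\mathbb Q)$ is Gaussian with mean $-\rho^2\mathcal E$ and variance $2\rho^2\mathcal E$, and $w$ has the law of the original noise. Apply (2.4) under $\mathbb Q$, and transfer Lemma 2.6 to $\mathbb Q$ by the Cauchy–Schwarz inequality. This gives $\mathbb Q(\Omega_0)\ge0.99$.

Let $\mathcal F'$ be generated by the increments before the final part, and put $\Omega_1=\{\mathbb P(\Omega_0\mid\mathcal F')\ge\frac12\}$. For small $c$, the laws of the final part under $\mathbb P$ and $\mathbb Q$ differ by at most $0.4$ on every event. Hence $\Omega_1\supset\{\mathbb Q(\Omega_0\mid\mathcal F')\ge0.9\}$. It follows that $\mathbb Q(\Omega_1)\ge0.9$ and
$$\mathbb P(\Omega_1)\ge\tfrac12e^{-\rho^2\mathcal E-C\rho}\ge e^{-\rho^2(\mathcal E+\gamma)}.$$

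Let $a$ be an independent uniform point of $\mathbb T^d$, and let $\widetilde B$ be the noise on the interval translated by $a$. Then $\widetilde B$ has the law of $B$ and is independent of $a$. Put $\mathcal G=\{\widetilde B\in\Omega_1\}$. Fix $\widetilde B\in\Omega_0$, with solution operator $\widetilde U$, and fix $j$ as in (3.5). With the appropriate sign of the translation,
$$|(\widehat{Uv})_j|=\Big|\sum_{l'}\widetilde U_{jl'}\hat v_{l'}e^{il'\cdot a}\Big|.$$
The coefficient at $l'=l$ has modulus $\mu\ge k^{-C\kappa}$. By (2.7), for large $C_2$ the terms with $|l'|>C_2\kappa$ sum to at most $k^{-\kappa}\mu$.

We use the Remez inequality [19, Theorem 5.1.2]. It states that a trigonometric polynomial of degree $\nu$, bounded by $1$ outside a set of length $\beta\le\pi/2$ in a period, is bounded by $e^{4\nu\beta}$. Apply it to the remaining terms, one variable at a time, starting from a point of maximal modulus. Their sum exceeds $e^{-\gamma\kappa/3}\mu$ in modulus on a set of $a$ whose measure is bounded below. For such $a$, (3.4) holds. Therefore
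$$\mathbb P(S\cap\mathcal G)\ge c\,\mathbb P(\Omega_0\cap\Omega_1)\ge\tfrac c2\,\mathbb P(\mathcal G).\qquad∎$$

**Corollary 3.3.** *In the setting of Proposition 3.2, with probability at least $1-C(\ln k)^{-2}$ some $j$ with $|j/k-\xi^R|\le\gamma$ satisfies*
$$k^{p\cdot j/2}|(\widehat{Uv})_j|\ge e^{-C\kappa\ln\ln k}\,k^{p\cdot l/2}|\hat v_l|.\tag{3.6}$$

*Proof.* For a sequence $F=(F_j)$ put
$$Z(F)^2=|\hat v_l|^{-2}\sum_{|j/k-\xi^R|\le\gamma}k^{p\cdot(j-l)}|F_j|^2.$$
Proposition 3.2 with $\rho=\rho_0$ gives $\mathbb P(Z(\widehat{Uv})\ge e^{-C\kappa})\ge c$. Take $\nu=\lceil C_3\kappa\rceil$ with $C_3$ large. By Lemma 2.6, $Z(\widehat{Uv}-\Pi^\nu)\le k^{-\kappa}$ outside an event of probability $Ce^{-c\sqrt k}$. Hence $\mathbb E\,Z(\Pi^\nu)^{1/\nu}\ge c$.

The Carbery–Wright inequality [5, Theorem 8 with $q=1$] states that a real Gaussian polynomial $\Pi$ of degree at most $\nu'$ satisfies
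$$\mathbb E|\Pi|^{1/\nu'}\cdot\mathbb P(|\Pi|^{1/\nu'}\le t)\le Ct,$$
with an absolute constant. It extends to finite sums of chaoses by approximation in $L_2$. Apply it to $\Pi=Z(\Pi^\nu)^2$ with $\nu'=2\nu$ and $t=(\ln k)^{-2}$. Since $t^\nu\ge2k^{-\kappa}$ for large $k$, (3.6) follows. ∎

### 3.2. The spectrum

A *straight plan of length $L$* is one with $\alpha_0'=L/R$ and $y(0)=0$. Choose $0<r_0\le\min(1,1/|p|)$ so small that the closed balls of radius $2r_0$ about $m+m'$ and $2m+m'$ miss the lines $\mathbb Rm$ and $\mathbb Rm'$. Let $Q$ be the closed ball of radius $r_0$ about $m+m'$. For large dyadic $k$ put $t_k=T-4/k$.

A *doubling* consists of two straight plans with $L=R=1$ and $\gamma=r_0/2$. The first is along $m$ and the second along $m'$, on the two halves of $[t_k,t_{2k}]$. A doubling leads from an index in $kQ$ to an index in $2kQ$. We apply Section 3.1 to successive steps conditionally on the past.

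**Proposition 3.4.** *With probability one, for all large dyadic $k$,*
$$\max_{l\in kQ}k^{p\cdot l/2}|\hat u_l(t_k)|\ge e^{-Ck\ln\ln k}.\tag{3.7}$$

*Proof.* Write the left side as $e^{-Z}$, and put $Z_k=\max(Z,0)$. By Lemma 2.2, $Z_k$ is finite for large $k$. Start a doubling from a maximizing index. In both steps, $\kappa\le C(k+Z_k/\ln k)$. By Corollary 3.3, outside an event of probability $C(\ln k)^{-2}$,
$$Z_{2k}\le Z_k+C(k+Z_k/\ln k)\ln\ln k\le\tfrac32Z_k+Ck\ln\ln k.$$
These probabilities are summable over dyadic $k$. Since $\frac32<2$, iteration gives (3.7). ∎

**Theorem 3.5.** *Assume that the flow is non-degenerate and that $u_0$ is non-constant. With probability one,*
$$|\hat u_j(T)|^2\le\Big(\frac{C\ln\ln\|j\|_P}{\|j\|_P}\Big)^{\|j\|_P}\quad\text{for all large }|j|,\tag{3.8}$$
*and*
$$\lim_{K\to\infty}\frac1{K\ln K}\ln\sum_{|j|\ge K}|\hat u_j(T)|^2=-\frac1{n_*}.\tag{3.9}$$

*Proof.* Write $\|j\|_P=\max_ip_i\cdot j$, where the $p_i$ correspond to the facets of $P$. Apply Proposition 2.5 with $y=Yp_i$, $Y\in\mathbb N$, and $L=2\ln Y$. By the Borel–Cantelli lemma, for all large $Y$,
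$$|\hat u_j(T)|\le\exp(Ce^{2Y}\ln Y-Y\|j\|_P).$$
The choice $Y=\lfloor\frac12\ln(\|j\|_P/\ln\ln\|j\|_P)\rfloor$ gives (3.8). Since $\|j\|_P\ge|j|/n_*$, the upper bound in (3.9) follows.

For the lower bound, choose the edge so that $|m|=n_*$, and fix a large integer $L_0$. Starting from an index in (3.7), use a straight plan on $[t_k,T]$ with $R=4$ and integer length $L\in[L_0,2L_0]$. By Corollary 3.3 and the Borel–Cantelli lemma, for all large dyadic $k$ and all such $L$ there is $j$ with
$$|j|\ge(L-C)kn_*,\qquad\ln|\hat u_j(T)|^2\ge-(L+C)k\ln k.$$
Here $C$ does not depend on $L_0$. Consecutive numbers of the form $Lk$ have ratio at most $1+1/L_0$. The lower limit in (3.9) is therefore at least $-(1+C/L_0)/n_*$. Let $L_0\to\infty$. ∎

**Remark 3.6.** The mean spectrum behaves differently. Iterate Duhamel's formula in (2.2) along a path that starts from an index in Lemma 2.2 and alternates the steps $m$ and $m'$. At step $i$, both the transfer rate and the loss rate are of order $i^2$. Restricting the $i$-th waiting time to $[0,ci^{-2}]$ gives
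$$\mathbb E\sum_{|j|\ge K}|\hat u_j(T)|^2\ge e^{-CK}$$
for large $K$, with $C$ also depending on $u_0$. This agrees with [15]. By (3.9), almost every realization eventually falls far below the mean.

## 4. Exact Estimators

The limit (3.9) does not depend on $\theta$. The parameter enters $\ln|\hat u_j(T)|$ only at order $|j|$, and we recover it from the extreme values of the coefficients.

Put $N_j=p\cdot j$. For large $q\in\mathbb N$ define
$$\mathcal C_q=\Big\{j\in\mathbb Z^d:\ m\cdot j>0,\ \ q^{-2}\le\frac{|j|_m}{|j|}\le q^{-1}\Big\},$$
and, for large $j\in\mathcal C_q$,
$$\widehat\theta_j=\frac{e^3}2\,\frac{|j|_m^2}{|j|^2}\,\frac{\ln\ln N_j}{N_j}\,|\hat u_j(T)|^{-2/N_j}\in(0,\infty].\tag{4.1}$$

**Theorem 4.1.** *Assume that the flow is non-degenerate and that $u_0$ is non-constant. There are non-random $C$ and $q_0$ such that, with probability one, for all $q\ge q_0$,*
$$\Big|\liminf_{j\in\mathcal C_q,\ |j|\to\infty}\widehat\theta_j-\theta\Big|\le C\,\frac{\ln q}q.$$
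*In particular, $\theta=\lim_{q\to\infty}\liminf_{j\in\mathcal C_q,\,|j|\to\infty}\widehat\theta_j$ with probability one.*

*Proof.* Put $s_0=1/(2\theta|m|^2)$. On $\mathcal C_q$ we have $j/N_j=m+O(1/q)$. It is therefore enough to prove
$$\limsup_{j\in\mathcal C_q,\ |j|\to\infty}\Big[\frac{\ln|\hat u_j(T)|}{N_j}+\frac12\ln\frac{N_j}{\ln\ln N_j}-\ln\frac{\sqrt{s_0}\,|j|_m}{N_j}\Big]=\frac32+O\Big(\frac{\ln q}q\Big).\tag{4.2}$$
Below, $\varepsilon$ is a small parameter and $\varepsilon_*=\varepsilon\ln(1/\varepsilon)$. The constants $C$, and those in $O(\cdot)$, do not depend on $\varepsilon$.

**Upper bound.** Put
$$\varepsilon=1/q,\qquad R=\varepsilon^{-5},\qquad A=\varepsilon^{-3},\qquad\delta=\varepsilon^6.$$
Let $k$ run through the powers of $1+\varepsilon$, and put $\rho^2=\ln\ln k$. We use (2.8) on $[T-R/k,T]$.

*Step 1: approximation of the noise.* Divide the interval into $J$ equal parts. On each part, let $\rho\sqrt kf_n$ be the mean slope of $W_n$ over the preceding part, with $f=0$ on the first part. Then $\rho^2\int_0^R|f|^2dt$ is a sum of standard exponential variables, independent of one another, whose number does not depend on $k$. For large $k$ we therefore have
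$$\int_0^R|f|^2dt\le1+\varepsilon\tag{4.3}$$
outside an event of probability $e^{-(1+\varepsilon/2)\rho^2}$.

Apply Lemma 2.3 with the number $\delta'$ from (2.10). Under (4.3), $M\int|b|$ is bounded independently of $J$ and $k$. First choose $\eta$ so small that the exceptional probability in that lemma is at most $4e^{-2\rho^2}$. Next, $w$ is bounded by the oscillation of $B$ over two consecutive parts. So we can choose $J$ so large that $\mathbb P(M\sup|w|>\eta)\le e^{-2\rho^2}$ for large $k$.

All these probabilities are summable along our sequence of $k$. Thus (4.3) and the bound in (2.10) hold eventually, with probability one.

*Step 2: the weight.* Take $j\in\mathcal C_q$ with $k\le N_j\le(1+\varepsilon)k$, and put $\xi^*=j/k$. Then $\xi^*=m+O(\varepsilon)$ and $c\varepsilon^2\le|\xi^*|_m\le C\varepsilon$. Define
$$y_0=-\ln(\sqrt{s_0}\,|\xi^*|_m),\qquad y(t)=y_0-\ln\Big(1+\frac{R-t}{s_0}\Big),\qquad\Gamma(t)=\int_0^t|f_m|e^y\,d\tau.$$
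We have $|y|\le C\ln(1/\varepsilon)$ and $5\ln\varepsilon\le y(0)\le\ln\varepsilon$. By (4.3) and the Cauchy–Schwarz inequality,
$$\Gamma(t)\le\Gamma_*:=\sqrt{1+\varepsilon}/|\xi^*|_m.$$

Decompose $\xi$ as a multiple of $m$ plus $\beta m'+\xi^\circ$, with $\xi^\circ$ orthogonal to $m$ and $m'$. Put $\beta_-=\max(-\beta,0)$ and
$$\Psi=y\,\alpha(\xi)-C_4\beta\ln\frac1\varepsilon+|m'|_m\big(2\Gamma_*\beta_--\Gamma|\beta|\big)+(2\Gamma_*-\Gamma)|\xi^\circ|_m.$$
This function is $A$-Lipschitz for small $\varepsilon$.

The step $\xi\mapsto\xi+m/k$ increases $k\Psi$ by exactly $y$. Every other step from $\mathcal K_p$ preserves $\xi^\circ$ and increases $\beta$ by at least $c/k$. The third term of $\Psi$ is non-increasing in $\beta$. For large $C_4$, these other steps therefore multiply $e^{k\Psi}$ by at most $\varepsilon^6$. Moreover,
$$\partial_t\Psi\le y'\alpha-|f_m|e^y|\xi|_m.$$

*Step 3: the energy estimate.* Put $\zeta=e^{k\Psi}z$. In (2.9), the mode $m$ contributes at most $|f_m|e^y\langle|\xi|_m\rangle$, which is cancelled by the last term above. By (2.11) and $|\xi|\ge|m||\alpha|$,
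$$\frac1k\frac d{dt}\ln\|\zeta\|\le\big\langle y'\alpha-\theta|\xi|^2+C\varepsilon^6(1+|f|^2+|\xi|^2)\big\rangle\le\frac{(1+\varepsilon)s_0}2\,y'^2+C\varepsilon^6(1+|f|^2).$$
Since $\int y'^2\le1/s_0$, the integral of the right side is at most $\frac12+C\varepsilon$.

The initial weight $\Psi(0,\xi)$ is bounded by the maximum of finitely many linear functions $h\cdot\xi$, chosen independently of $j$ and $k$. Each has the form
$$\bar y\alpha-C'\beta+(\text{a linear function of }\xi^\circ),\qquad \bar y\in\{5\ln\varepsilon,\ \ln\varepsilon\},\quad C'\ge C_4\ln(1/\varepsilon).$$
Thus $h\cdot n\le\ln\varepsilon$ on $\mathcal K_p$, and so $M(Yp+h)\le\varepsilon e^Y$ for large $k$. Proposition 2.5 with $L=2\rho^2$ now gives $\ln\|\zeta(0)\|\le C\varepsilon^2k$ eventually, with probability one.

At the final time,
$$\Psi(R,\xi^*)\ge y_0-\Gamma_*|\xi^*|_m-C\varepsilon_*\ge y_0-1-C\varepsilon_*.$$
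Combining the three estimates,
$$e^{YN_j}|\hat u_j(T)|\le\exp\big(k(\tfrac32-y_0+C\varepsilon_*)\big).$$
This proves the upper bound in (4.2).

**Lower bound.** Now put $\varepsilon=q^{-3/2}$. For large dyadic $K$ define
$$k=K/\varepsilon,\qquad\rho^2=(1-\varepsilon)\ln\ln K,\qquad Y=\tfrac12\ln(k/\rho^2),$$
$$I=\lceil\log_2\ln\ln K\rceil,\qquad K'=2^{-I}K.$$

*Step 4: reaching frequency $K$.* Suppose that (3.7) holds at $K'$. Since $Y\ge\frac12\ln K'$, some $l\in K'Q$ satisfies $e^{Yp\cdot l}|\hat u_l(t_{K'})|\ge e^{-CK}$.

Perform doublings at the scales $k_i=2^{-i}K$, $i=I,\dots,1$, using Proposition 3.2 with $\rho_i=\varepsilon\rho/i$. For large $K$, all $\rho_i$ exceed $\rho_0$. Given $\mathcal F_{t_{K'}}$, all these steps succeed with probability at least
$$c^{2I}\exp\Big(-C\sum_i\rho_i^2\Big)\ge e^{-C\varepsilon^2\rho^2}.$$

Inductively, $\kappa\le Ck_i$ at scale $k_i$. The corresponding height $Y_i=\frac12\ln(k_i/\rho_i^2)$ satisfies $Y-Y_i\ge\frac12\ln\varepsilon-1$. Each step increases $p\cdot l$ by an amount between $0$ and $Ck_i$. By (3.4), it therefore lowers $\ln(e^{Yp\cdot l}|\hat u_l|)$ by at most $Ck_i\ln(1/\varepsilon)$. On success we obtain $l\in KQ$ with
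$$e^{Yp\cdot l}|\hat u_l(t_K)|\ge e^{-C\varepsilon_*k}.\tag{4.4}$$

*Step 5: the extremal plan.* On $[t_K,T]$ use the scale $k$, with $R=4/\varepsilon$, $\xi^0=l/k\in\varepsilon Q$ and
$$\alpha_0(t)=\alpha(\xi^0)+\frac{s_0}{s_0+R-t}-\frac{s_0}{s_0+R}.$$
Write $\tau=R-t$ and $y_0=y(R)$. Then
$$y=y_0-\ln(1+\tau/s_0)+O(\varepsilon\tau),\qquad|f_m|=\frac{e^{-y_0+O(\varepsilon\tau)}}{(s_0+\tau)\,|\xi^0|_m}.$$
Choose $y_0$ so that $\mathcal E=1$. This gives $y_0=-\ln(\sqrt{s_0}\,|\xi^0|_m)+O(\varepsilon_*)$. Since
$$\int_0^\infty\frac{\ln(1+x)}{(1+x)^2}dx=1,\qquad\theta|m|^2s_0=\frac12,$$
formula (3.1) yields
$$\varphi(R)=(y_0-1)-1+\tfrac12+O(\varepsilon_*)=y_0-\tfrac32+O(\varepsilon_*).$$

Apply Proposition 3.2 with $\gamma=\varepsilon^2$. By (4.4), $\kappa\le Ck$. The resulting index satisfies
$$j/k=m+O(\varepsilon),\qquad |j/k|_m=(1+O(\varepsilon))|\xi^0|_m.$$
Since $|\xi^0|_m$ is of exact order $\varepsilon$, we have $j\in\mathcal C_q$.

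Let $S_K\in\mathcal F_T$ be the event that some $j\in\mathcal C_q$ with $N_j\ge K$ makes the bracket in (4.2) at least $\frac32-C\varepsilon_*$. Inequalities (3.4) and (4.4) together imply $S_K$.

Let $G_K$ be the event that (3.7) holds at $K'$, that Step 4 succeeds, and that the event $\mathcal G$ of the last step occurs. When (3.7) holds at $K'$,
$$\mathbb P(G_K\mid\mathcal F_{t_{K'}})\ge e^{-(1+C\varepsilon^2)\rho^2}\ge1/\ln K.\tag{4.5}$$
Moreover, for some $c_\varepsilon>0$,
$$\mathbb P(S_K\cap G_K\mid\mathcal F_{t_K})\ge c_\varepsilon\,\mathbb P(G_K\mid\mathcal F_{t_K}).\tag{4.6}$$

*Step 6: infinitely many successes.* Take $K_\nu=2^{\lfloor\nu\ln\nu\rfloor}$, with a fresh auxiliary variable for each $\nu$. Inequalities (4.5) and (4.6) remain valid when we also condition on the earlier auxiliary variables.

The ratio $K_{\nu+1}/K_\nu$ grows like a power of $\nu$, whereas $\rho^2$ and $K_\nu/K_\nu'$ are $O(\ln\nu)$. So, for large $\nu$, attempt $\nu+1$ starts inside the final part of the interval, on which $G_{K_\nu}$ does not depend. Also $\sum1/\ln K_\nu=\infty$. By Proposition 3.4, (4.5) and the conditional Borel–Cantelli lemma, $G_{K_\nu}$ occurs infinitely often with probability one.

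Fix $t<T$ and a large $\nu_0$. Split according to the first $\nu\ge\nu_0$ for which $G_{K_\nu}$ occurs. By (4.6),
$$\mathbb P\Big(\bigcup_{\nu\ge\nu_0}S_{K_\nu}\ \Big|\ \mathcal F_t\Big)\ge c_\varepsilon.$$
Let $\nu_0\to\infty$ and then $t\uparrow T$. By Lévy's zero–one law, $S_{K_\nu}$ occurs infinitely often with probability one. This proves (4.2). ∎

**Corollary 4.2.** *Fix a non-degenerate flow. Let $u$ and $\tilde u$ solve (2.1) with diffusivities $\theta\ne\tilde\theta$ and with any non-constant initial conditions in $L_2$. For all $T,\tilde T>0$ and every non-empty open set $O\subset\mathbb T^d$, the laws of $u(T)|_O$ and $\tilde u(\tilde T)|_O$ are mutually singular. A single Borel function of the restriction gives the diffusivity with probability one.*

*Proof.* By (3.8), the snapshots belong to the separable Banach space $\{v:\sum e^{|j|}|\hat v_j|<\infty\}$ of analytic functions. Restriction is a continuous injection of this space into $L_2(O)$, so its image and its inverse are Borel. Compose the inverse with the estimator of Theorem 4.1. ∎

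Three examples follow. The first two satisfy the assumptions, and the last shows that non-degeneracy cannot simply be omitted.

**Example 1.** In dimension two, every flow with non-zero matrices $a_n$ and two non-parallel wave vectors is non-degenerate. For (1.1), take $m=(1,0)$, $m'=(0,1)$ and $p=(1,1)$. Then $|j|_m^2=j_2^2/2$ and $n_*=1$, which gives Theorem 1.1.

**Example 2.** Consider the white-in-time ABC flow on $\mathbb T^3$. It is driven, with independent Wiener processes, by the fields $(0,\sin x_1,\cos x_1)$ and $(0,\cos x_1,-\sin x_1)$ and by their cyclic permutations. The matrices $a_n$ have rank one, but the flow is non-degenerate. For $m=(1,0,0)$ we have $|j|_m^2=(j_2^2+j_3^2)/2$. Theorem 4.1 applies with $m'=(0,1,0)$ and $N_j=j_1+j_2$.

**Example 3.** Let $d=2$, $\mathcal K=\{\pm(1,0)\}$ and $u_0=A\cos x_1$. The velocity is tangent to the level lines of $u_0$, so $u(T)=Ae^{-\theta T}\cos x_1$. There is no cascade, and the snapshot does not determine $\theta$ when $A$ is unknown.

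## References

1. S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, *Comm. Pure Appl. Math.* 20 (1967).
2. G. K. Batchelor, Small-scale variation of convected quantities like temperature in turbulent fluid, Part 1, *J. Fluid Mech.* 5 (1959).
3. J. Bedrossian, A. Blumenthal, S. Punshon-Smith, The Batchelor spectrum of passive scalar turbulence in stochastic fluid mechanics at fixed Reynolds number, *Comm. Pure Appl. Math.* 75 (2022).
4. H. Boedihardjo, X. Geng, Tail asymptotics of the Brownian signature, *Trans. Amer. Math. Soc.* 372 (2019).
5. A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001).
6. R. Chemnitz, D. Chemnitz, Mixing at the Batchelor scale for white-in-time flows, preprint (2025).
7. I. Cialenco, Parameter estimations for SPDEs with multiplicative fractional noise, arXiv:1002.3911.
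8. I. Cialenco, Statistical inference for SPDEs: an overview, *Stat. Inference Stoch. Process.* 21 (2018).
9. I. Cialenco, S. V. Lototsky, Parameter estimation in diagonalizable bilinear stochastic parabolic equations, *Stat. Inference Stoch. Process.* 12 (2009).
10. C. Foias, R. Temam, Gevrey class regularity for the solutions of the Navier–Stokes equations, *J. Funct. Anal.* 87 (1989).
11. M. Huebner, B. L. Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, *Probab. Theory Related Fields* 103 (1995).
12. I. A. Ibragimov, R. Z. Khasminskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.
13. J. Janák, M. Reiß, Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements, arXiv:2303.00074.
14. O. Kallenberg, R. Sztencel, Some dimension-free features of vector-valued martingales, *Probab. Theory Related Fields* 88 (1991).
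15. R. H. Kraichnan, Small-scale structure of a scalar field convected by turbulence, *Phys. Fluids* 11 (1968).
16. H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.
17. J. Pospíšil, R. Tribe, Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise, *Stoch. Anal. Appl.* 25 (2007).
18. B. L. Rozovskii, *Stochastic Evolution Systems*, Kluwer, 1990.
19. P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
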